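# Mixture-Closed Distributions for P-Values From Classical Tests With Bounded Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately one parametric family can describe the p-values of all the $z$, $t$, chi-squared and $F$ tests, with any degrees of freedom and with noncentrality below a fixed bound. The family must be closed under mixing, as are the polynomials in $\log p$ proposed by Yu and Zelterman (2018). We show that the smallest worst-case Hellinger error with $I$ parameters is $\exp\{-(\pi^2/4+o(1))\,I/\log I\}$. An explicit family of decreasing densities attains it. Consequently, $(2/\pi^2+o(1))\log n\,\log\log n$ parameters are necessary and sufficient to reproduce, in total variation, a random sample of $n$ p-values from every mixture of these tests. Polynomials in $\log p$ need degree at least $n^{1-o(1)}$, already for a single one-sided $z$ test. We also show that the minimax squared Hellinger risk for estimating such a mixture from a random sample is of order $\log n\,\log\log n/n$.

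**Keywords:** Kolmogorov width; minimax risk; mixture model; p-value; rational approximation

## 1 Introduction

A genomic study is often reported as a long list of p-values, one for each marker. The tests behind the list may not be stated, and their degrees of freedom may change from one marker to the next. We find how many parameters a single model needs to describe such lists.

Yu and Zelterman (2018) propose the densities
$$
\psi_I(p\mid\theta)=\sum_{i=0}^I\theta_i(-\log p)^i \tag{1}
$$
and use them to compute the distribution of the number of discoveries. They give two reasons for this choice. The family is meant to serve whichever test produced the p-values. It is also closed under mixing, so a population of null and varied alternative hypotheses needs no further parameters. They do not bound its error.

We ask how small the error can be for any family with these two properties. For the classical normal-theory tests with bounded effects, we find the optimal error, including the constant in its exponent. The worst-case error of (1) decays at best as a power of $I$. Replacing polynomials in $\log p$ by suitable rational functions gives almost exponential decay, and no mixture-closed family has a better exponent.

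Other models that ignore the test use beta mixtures (Pounds and Morris, 2003; Tang, Ghosal, and Roy, 2007) or shape restrictions (Langaas, Lindqvist, and Ferkingstad, 2005). Monotonicity alone allows estimation only at rate $n^{-1/3}$ (Birgé, 1987). When the test is known, one can model the distribution of its noncentrality (Ruppert, Nettleton, and Hwang, 2007). Normal mixtures can then be estimated at a nearly parametric rate (Ghosal and van der Vaart, 2001). We know of no earlier result of that accuracy that is uniform over tests.

Several of our tools come from approximation theory. Nakatsukasa and Trefethen (2021) introduced rational functions of a logarithm for approximating branch points, and obtained exponential or nearly exponential convergence. Geometrically spaced nodes go back to Newman (1964). Sugihara (2003) showed that rates of the form $\exp(-cI/\log I)$ are optimal for certain full balls of analytic functions. Such lower bounds do not apply here, because the classical tests supply only countably many one-parameter curves. Our main steps are a bound on complex beta quantiles, uniform in both degrees of freedom, and a proof that these curves are rich enough to match the resulting upper bound.

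In Section 2 we define the tests and the approximation problem. Section 3 gives the optimal family and the lower bound. Section 4 examines (1), and Section 5 treats estimation. Appendixes A and B prove the two propositions of Section 3. Appendixes C and D give the proofs for Sections 4 and 5.

## 2 P-Values From Classical Tests

Let $Y=(Y_1,\ldots,Y_m)$ have independent normal coordinates of unit variance, with $\mathrm EY_1=\mu\ge0$ and all other means zero. The null hypothesis is $\mu=0$. For positive integers $d$ and $\nu$, each of the following tests rejects for large values of an angle $U\in[0,\pi/2]$.

- The $F$ test with $(d,\nu)$ degrees of freedom has $m=d+\nu$ and $\sin^2U=(Y_1^2+\cdots+Y_d^2)/|Y|^2$. Its noncentrality is $\mu^2$. The case $d=1$ is the two-sided $t$ test.
- The one-sided $t$ test with $\nu$ degrees of freedom has $m=\nu+1$ and $-\cos 2U=Y_1/|Y|$.

The null distribution function of $U$ is
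$$
J_{a,b}(u)=c_{a,b}\int_0^u\sin^{a-1}v\,\cos^{b-1}v\,dv,
$$
where $(a,b)=(d,\nu)$ in the first case and $(a,b)=(\nu,\nu)$ in the second.

The density of the p-value is the null expectation of the likelihood ratio $\exp(\mu Y_1-\mu^2/2)$ given $U$. At $p=1-J_{a,b}(u)$ this is
$$
\psi(p)=e^{-\mu^2/2}\,\mathrm E\exp\{\mu\chi\xi\,\sigma(u)\}. \tag{2}
$$
Here $\chi^2$ is chi-squared with $m$ degrees of freedom. For the $F$ test, $\sigma(u)=\sin u$ and $\xi$ is a coordinate of an independent uniform unit vector in $\mathbb R^d$. For the one-sided test, $\sigma(u)=-\cos2u$ and $\xi=1$. In both cases $\psi$ is nonincreasing, and Jensen's inequality gives
$$
\int_0^1 dp/\psi(p)\le e^{\mu^2}. \tag{3}
$$

The chi-squared and $z$ tests are the limits $\nu\to\infty$. The concave distribution functions of the p-values converge, so their densities converge almost everywhere and hence in $L^1$.

For the $F$ test we also have the familiar Poisson mixture
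$$
\psi=e^{-\tau}\sum_{j\ge0}\frac{\tau^j}{j!}f_j,\qquad f_j=\frac{X^j}{\mathrm E_0X^j},\qquad \tau=\mu^2/2. \tag{4}
$$
Here $X=\sin^2U$ is regarded as a function of $p$, and $\mathrm E_0$ is the null expectation. Each $f_j$ is a probability density. The same formula holds for a chi-squared test, with $X$ equal to its statistic.

**Fix $0<M<\infty$ for the rest of the paper.** Let $\mathcal T$ be the set of p-value densities of all these tests, over all degrees of freedom and all $0\le\mu\le M$. Let $\mathcal C$ be its closed convex hull in $L^1(0,1)$. Members of $\mathcal C$ may mix different tests as well as different effects.

A *mixture-closed family with $I$ parameters* is a convex set of probability densities whose affine hull has dimension at most $I$. This includes (1). Nonlinear parameterizations add nothing: a convex, locally Lipschitz image of a subset of $\mathbb R^I$ cannot contain a simplex of dimension $I+1$.

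Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $H^2\le\|f-g\|_1\le2H$. The best possible error is
$$
\delta_I=\inf_{\mathcal F}\ \sup_{\psi\in\mathcal C}\ \inf_{f\in\mathcal F}H(\psi,f),
$$
where $\mathcal F$ ranges over mixture-closed families with $I$ parameters. Since $H^2$ is jointly convex, the supremum is unchanged if $\mathcal C$ is replaced by $\mathcal T$, or by the members of $\mathcal T$ with finite $\nu$.

Some bound on $\mu$ is necessary. A finite-dimensional family of densities is uniformly integrable, whereas $\psi$ concentrates at zero as $\mu\to\infty$.

## 3 The Best Mixture-Closed Distributions

Let $N$ be a large integer, and put
$$
\ell=\log N,\qquad h=\pi^2/(2N).
$$
Let $x_1,\ldots,x_K$ be the integer powers of $e^h$ that lie in $[1/\ell,\,N\ell]$. Then $K=(2/\pi^2+o(1))N\log N$. Transform the p-value to
$$
x=\min\{-\log\min(p,1-p),\ 2N\}-1/2 .
$$
Consider functions of the form
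$$
f(p)=\theta_0+\sum_{k=1}^K\frac{\theta_k}{x+x_k}+\theta_{K+1}\,x, \tag{5}
$$
with one set of coefficients for $p\le1/2$ and another for $p>1/2$.

Let $\mathcal R_N$ be the set of nonincreasing probability densities of this form. It contains the uniform density and is closed under mixing. It has at most $2K+3$ parameters and does not depend on $M$.

**Theorem 1.** *For every fixed $M$, as $I\to\infty$,*
$$
\delta_I=\exp\left\{-\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{I}{\log I}\right\}.
$$
*The families $\mathcal R_N$ attain this error. The same formula holds with the $L^1$ distance in place of $H$.*

The theorem follows from two propositions, proved in Appendixes A and B.

**Proposition 1.** *Uniformly over $\psi\in\mathcal C$, we have $\inf_{f\in\mathcal R_N}H(\psi,f)\le e^{-N+o(N)}$.*

**Proposition 2.** *For large $N$ there are a set $\mathcal T_N\subset\mathcal T$ with $e^{o(N)}$ members and a linear space $W_N$ of dimension $(4/\pi^2+o(1))N\log N$, such that every $w\in W_N$ can be written as*
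$$
w=\sum_{\psi\in\mathcal T_N}a_\psi\psi\qquad\text{with}\qquad\sum|a_\psi|\le e^{N+o(N)}\|w\|_1. \tag{6}
$$

For the upper bound in Theorem 1, apply Proposition 1 with the largest $N$ for which $2K+3\le I$. This $N$ is $(\pi^2/4+o(1))I/\log I$.

For the lower bound, let $V$ be the linear span of a family with $I$ parameters, so that $\dim V\le I+1$. Take the smallest $N$ with $\dim W_N>I+1$. Again $N=(\pi^2/4+o(1))I/\log I$.

We use a theorem of Krein, Krasnosel'skii and Milman (see Pinkus, 1985, Chapter II). If $V$ and $W$ are finite-dimensional subspaces of a normed space and $\dim V<\dim W$, then some nonzero $w\in W$ is at distance $\|w\|$ from $V$. Applying (6) to such a $w\in W_N$ gives
$$
1\le e^{N+o(N)}\max_{\psi\in\mathcal T_N}\ \inf_{v\in V}\|\psi-v\|_1 .
$$
Together with $\|f-g\|_1\le2H(f,g)$, these bounds prove Theorem 1 for both distances.

The tests with $d=2$, which compare three groups, supply half of $W_N$. They alone force an error of at least $\exp\{-(\pi^2/2+o(1))I/\log I\}$.

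We next express Theorem 1 in terms of the number of p-values. Let $\mathrm{TV}_n(\psi,f)$ be the total variation distance between independent, identically distributed samples of size $n$ from $\psi$ and from $f$. The standard inequalities
$$
1-e^{-nH^2(\psi,f)/2}\le \mathrm{TV}_n(\psi,f)\le\sqrt n\,H(\psi,f) \tag{7}
$$
give a sharp threshold.

**Corollary.** *Fix $M$ and $c>0$, and allow at most $c\log n\,\log\log n$ parameters. If $c>2/\pi^2$, then suitable families $\mathcal F=\mathcal R_N$ satisfy*
$$
\sup_{\psi\in\mathcal C}\ \inf_{f\in\mathcal F}\mathrm{TV}_n(\psi,f)\to0 .
$$
*If $c<2/\pi^2$, this quantity tends to one for every sequence of mixture-closed families.*

Indeed, the error in Theorem 1 is $n^{-c\pi^2/4+o(1)}$.

Above the threshold, the distribution of every function of the sample is reproduced. This includes the Bonferroni and step-down counts studied by Yu and Zelterman (2018), jointly over all levels $\alpha$. The converse concerns the whole sample, and a single count may need fewer parameters.

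## 4 Polynomials in log p

Let $\varepsilon_I$ be the infimum of $H(\psi,f)$ over all probability densities $f$ of the form (1). We do not require $f$ to be monotone or its coefficients to be positive. Lower bounds on $\varepsilon_I$ therefore hold for any choice of parameter space.

**Theorem 2.** *Fix one test and one effect $\mu>0$, and let $\psi$ be its p-value density.*

*(a) For the one-sided $z$ test, $\varepsilon_I\ge I^{-1/2-o(1)}$.*

*(b) For a chi-squared or $F$ test with $d\ge3$, there is $c>0$ such that $\varepsilon_I\ge cI^{-1/2-2/d}$ for all large $I$. The same holds for a one-sided $t$ test with $3\le\nu<\infty$, with $\nu$ in place of $d$.*

*(c) For the two-sided $z$ test, $\varepsilon_I>e^{-3\sqrt I}$ for infinitely many $I$.*

*(d) For the chi-squared test with $d=2$, $\varepsilon_I^2\le2(\mu^2/2)^{I+1}/(I+1)!$.*

Parts (a) to (c) are proved in Appendix C. By (7), keeping $\mathrm{TV}_n$ away from one requires degree at least $n^{1-o(1)}$ in case (a). In case (b) it requires at least a multiple of $n^{d/(d+4)}$. The optimal family handles all the tests together with order $\log n\,\log\log n$ parameters.

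Part (d) identifies a test to which (1) is especially well suited. Its statistic is $-2\log p$, so (4) holds with $f_j=(-\log p)^j/j!$. Moving the Poisson mass on $j>I$ to $j=0$ gives a density of the form (1) and proves the bound.

These statements are asymptotic. They do not contradict the good fits of low degree that Yu and Zelterman (2018) report for their data. We have not tuned the nodes in (5) for small $I$.

## 5 Estimating the Density of P-Values

The two propositions also determine the best rate for any estimator, whether or not it uses a parametric family.

**Theorem 3.** *Fix $M$, and let $p_1,\ldots,p_n$ be independent with common density $\psi\in\mathcal C$. There are constants $0<c<C<\infty$ such that, for all large $n$,*
$$
c\,\frac{\log n\,\log\log n}{n}\ \le\ \inf_{\widehat\psi}\ \sup_{\psi\in\mathcal C}\ \mathrm E\,H^2(\widehat\psi,\psi)\ \le\ C\,\frac{\log n\,\log\log n}{n}.
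$$
*The upper bound is attained by an estimator with values in $\mathcal R_N$, where $N=\lceil3\log n\rceil$.*

The proof is in Appendix D. The estimator there is built from tests between densities, and we make no claim about maximum likelihood.

For comparison, suppose all the p-values come from one known chi-squared or $F$ test, with effects at most $M$. Truncating (4) gives error $n^{-2}$ with $O(\log n/\log\log n)$ parameters. Appendix D then gives risk $O\{\log n/(n\log\log n)\}$. Allowing an unknown mixture of tests therefore costs a factor of order at least $(\log\log n)^2$, but the rate remains nearly parametric.

## Appendix A: Details of the Upper Bound

Here and in Appendix B, constants and $o(\cdot)$ terms depend only on $M$. Both appendixes use
$$
\int_0^\infty\log\coth(t/2)\,dt=2\sum_{k\ge0}(2k+1)^{-2}=\pi^2/4. \tag{8}
$$

We first continue the null quantile function into the complex plane.

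**Lemma A1.** *Let $a,b$ be positive integers and $J=J_{a,b}$. The function $q(x)=J^{-1}(e^{-x})$, $x>0$, extends analytically to $\operatorname{Re}x>0$, where $|q(x)|\le q(\operatorname{Re}x)$.*

*Proof.* The function $J$ is entire and has a zero of order $a$ at the origin. Hence there is an analytic $\phi$ near zero with $\phi(0)=0$, $\phi'(0)>0$ and $J(\phi(w))=w^a$. Let $\rho$ be the smaller of one and its radius of convergence.

The product formulas for sine and cosine give $|\sin u|\ge\sin|u|$ and $|\cos u|\ge\cos|u|$ for $|u|\le\pi/2$. Thus $|J'(u)|\ge J'(|u|)$ on that disc.

Fix $|w|<\rho$, and put $u_t=\phi(tw)$ for $0\le t\le1$. Until $|u_t|$ first reaches $\pi/2$,
$$
J(|u_t|)\le\int_0^tJ'(|u_s|)\,|\dot u_s|\,ds\le\int_0^t|J'(u_s)\dot u_s|\,ds=|tw|^a<1 .
$$
So $\pi/2$ is never reached, and $|\phi(w)|\le J^{-1}(|w|^a)$.

Suppose $\rho<1$, and let $|w_0|=\rho$. Along some sequence $w_k\to w_0$ inside the disc, $\phi(w_k)$ tends to a point $u_*$ with $|u_*|<\pi/2$ and $J(u_*)=w_0^a\ne0$. Then $u_*\ne0$, so $J'(u_*)\ne0$. The local inverse of $J$ at $u_*$, applied to $w^a$, agrees with $\phi$ near $w_k$ for large $k$. It therefore continues $\phi$ across $w_0$.

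This leaves no singularity on the circle of convergence, which is impossible. Hence $\rho=1$, and $q(x)=\phi(e^{-x/a})$ is the required extension. ∎

**Lemma A2.** *Let $\psi\in\mathcal T$ have finite $\nu$. Each of*
$$
g_0(x)=\psi(e^{-1/2-x}),\qquad g_1(x)=\psi(1-e^{-1/2-x})
$$
*extends analytically to $\operatorname{Re}x>0$, where*
$$
\log|g_j(x)|\le C(1+|x|)^{1/2}\,|x|/\operatorname{Re}x. \tag{9}
$$

*Proof.* Let $u(x)$ be the angle in (2) corresponding to the argument of $\psi$. For $g_1$ it is $q(1/2+x)$. For $g_0$ it is $\pi/2-q(1/2+x)$, with $a$ and $b$ exchanged in $q$. By Lemma A1, $u$ is analytic and $|u|\le\pi$. Since (2) is entire in $u$, this gives the extension.

Lemma A1 also shows that $v(x)=q(1/2)-q(1/2+x)$ maps the right half-plane into itself. With $r=|x|$, the Schwarz–Pick lemma gives
$$
\left|\frac{v(x)-v(r)}{v(x)+v(r)}\right|\le\left|\frac{x-r}{x+r}\right|=\tan\frac{|\arg x|}2 .
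$$
Therefore $|u(x)-u(0)|=|v(x)|\le2v(r)\,r/\operatorname{Re}x$.

Under the null, $U$ is a 1-Lipschitz function, for geodesic distance, of the uniform unit vector $Y/|Y|$. Lévy's inequality (Ledoux, 2001, Chapter 2) states that
$$
\Pr[\,|U-\operatorname{median}U|\ge s\,]\le2e^{-(m-2)s^2/2}.
$$
The quantile $u(r)$ has probability at least $e^{-r}/3$ on each side. Hence $v(r)\le C\{(1+r)/m\}^{1/2}$. For $m=2$ this holds simply because $U$ is bounded.

Put $\Delta=|\sigma(u(x))-\sigma(u(0))|$. We have shown that $\Delta\le C$ and that $\Delta\sqrt m$ is bounded by the right side of (9). The Cauchy–Schwarz inequality in (2) gives
$$
|g_j(x)|^2\le \mathrm E\,e^{2\mu\chi\xi\sigma(u(0))}\ \mathrm E\,e^{2\mu\Delta\chi}.
$$

The first factor is $e^{2\mu^2}$ times the p-value density for effect $2\mu$, evaluated at a point $p>1/3$. That density is nonincreasing, so the factor is at most $3e^{2\mu^2}$. For the second factor, Gaussian concentration gives $\mathrm Ee^{s\chi}\le\exp(s\sqrt m+s^2/2)$ for $s\ge0$. This proves (9). ∎

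**Rational approximation.** Let $g$ be $g_0$ or $g_1$. Put $x_*=\log2-1/2$ and
$$
\omega(z)=\prod_{k=1}^K\frac{z-x_k}{z+x_k}.
$$
Let $\Gamma$ be the boundary of
$$
\{z:\ \ell^{-2}\le|z|\le N\ell^2,\ \operatorname{Re}z\ge|z|/\ell\}.
$$
For $x_*\le x\le2N$, the residue theorem gives Hermite's formula
$$
g(x)-R(x)=\frac{\omega(x)}{2\pi i}\int_\Gamma\frac{g(z)\,dz}{\omega(z)(z-x)},\qquad
R(x)=\sum_k\frac{g(x_k)\,\omega(x)}{\omega'(x_k)(x-x_k)}. \tag{10}
$$
The function $R$ is a real linear combination of the functions $1/(x+x_k)$.

On $\Gamma$, (9) gives $\log|g|\le C\sqrt N\ell^2=o(N)$. Also $|z-x_k|\ge\frac12\max(|z|,x_k)$ there, so
$$
-\log|\omega(z)|=\frac12\sum_k\log\Big(1+\frac{4x_k\operatorname{Re}z}{|z-x_k|^2}\Big)
\le8\,\frac{\operatorname{Re}z}{|z|}\sum_k\min\Big(\frac{x_k}{|z|},\frac{|z|}{x_k}\Big).
$$
The last sum is $O(N)$ on the straight sides, where $\operatorname{Re}z/|z|=1/\ell$. It is $O(N/\ell)$ on the arcs. Thus $|g/\omega|\le e^{o(N)}$ on $\Gamma$.

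At $x\in[x_*,2N]$, the $k$th factor of $\omega$ has modulus $\tanh(|\log x-\log x_k|/2)$. The numbers $\log x_k$ have spacing $h$ and extend at least $D=\log\ell-2$ on each side of $\log x$. Even with any one factor omitted, the product of these moduli is at most
$$
\prod_{2\le j\le D/h}\tanh^2(jh/2)\le\exp\Big\{-\frac2h\int_{2h}^{D}\log\coth(t/2)\,dt\Big\}=e^{-N+o(N)},
$$
by (8). Each factor has derivative at most $1/(2x_*)$. Hence $|\omega(x)|+|\omega'(x)|\le e^{-N+o(N)}$.

The contour has length $e^{o(N)}$ and stays at distance at least $1/10$ from $[x_*,2N]$. Differentiating (10) now gives
$$
\max_{[x_*,\,2N]}|g'-R'|\le\eta,\qquad \eta=e^{-N+o(N)}.
$$

**The shape constraints.** Let $R_j$ be the approximation to $g_j$. With $x=x(p)$ as in (5), define
$$
f(p)=\psi(1/2)+4N\eta+R_j(x)-R_j(x_*)+(-1)^j\eta\,(x-x_*),
$$
where $j=0$ for $p\le1/2$ and $j=1$ otherwise. Since $g_0'\ge0$ and $g_1'\le0$, the function $f$ is continuous and nonincreasing.

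On $[e^{-2N},1-e^{-2N}]$ we have $0\le f-\psi\le8N\eta$. On each remaining interval $f$ is constant, and by (9) both $f$ and $\psi$ have integral at most $e^{-2N+o(N)}$ there. Using (3),
$$
\|\sqrt f-\sqrt\psi\|_2^2\le(8N\eta)^2e^{M^2}+e^{-2N+o(N)}=e^{-2N+o(N)}.
$$
Dividing $f$ by its integral at most doubles the distance and gives a member of $\mathcal R_N$. The bound extends to $\mathcal C$ as noted in Section 2. This proves Proposition 1.

## Appendix B: Details of the Lower Bound

The idea is that $F$ tests nearly generate the powers $p^{2j/\nu}$ and $(1-p)^{2j/\nu}$. There are enough fractions $2j/\nu$ with small numerators to imitate a geometric progression of ratio $e^h$. Put $Q=\lfloor N/\ell^2\rfloor$.

**Choosing the exponents.** We construct a set $S$ of numbers $2j/\nu$, with integers $1\le j\le Q$ and $\nu\ge1$, such that

- $|S|=(2/\pi^2+o(1))N\ell$;
- $S\subset[\ell,\,4N/\ell^5]$;
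- the numbers $\log(s+1)$, $s\in S$, are at least $(1-o(1))h$ apart.

Let $y\in[\ell^5/N,\,1/\ell]$. Dirichlet's approximation theorem gives integers $1\le j\le Q$ and $\nu$ with $|y-\nu/j|\le1/(jQ)$. For large $N$ this error is at most $y/2$. Hence
$$
\nu\ge1,\qquad j\le2\nu N/\ell^5,\qquad|\log y-\log(\nu/j)|\le2/(\nu Q).
$$
The values of $\log y$ for which this is possible with $\nu\le\ell^3$ have Lebesgue measure at most
$$
\sum_{\nu\le\ell^3}\frac{2\nu N}{\ell^5}\cdot\frac4{\nu Q}=O(1).
$$

The remaining values have measure $(1-o(1))\ell$. Averaging over translations, some translate of $h\mathbb Z$ contains $(1-o(1))\ell/h$ of them. Each such point is within $2/(\ell^3Q)=o(h)$ of its number $\log(\nu/j)$.

Let $S$ consist of the corresponding numbers $2j/\nu$. The first two properties follow, and the numbers $\log s$ are at least $(1-o(1))h$ apart. The third follows because $\min S\to\infty$.

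**Bounding the coefficients.** We use a classical argument for Müntz polynomials (see Borwein and Erdélyi, 1995). Let $f=\sum_{s\in S}c_sp^s$. For purely imaginary $z$,
$$
\Big|\sum_s\frac{c_s}{z+s+1}\Big|=\Big|\int_0^1f(p)\,p^z\,dp\Big|\le\|f\|_1 .
$$
Multiply the sum by $\prod_s(z+s+1)/(z-s-1)$. The result is analytic in the left half-plane, vanishes at infinity, and obeys the same bound on the imaginary axis. The maximum principle at $z=-s-1$ gives
$$
|c_s|\le2(s+1)\,\|f\|_1\prod_{s'\ne s}\coth\frac{|\log(s+1)-\log(s'+1)|}{2}.
$$
By the spacing of $S$ and (8), the product is at most $\exp\{(1+o(1))\pi^2/(2h)\}$. Therefore
$$
\sum_s|c_s|\le e^{N+o(N)}\|f\|_1. \tag{11}
$$

**Separating the two ends.** Let $W^0$ consist of those $f$ with a zero of order at least $3N$ at $p=1$. Then $\dim W^0\ge|S|-3N$. On the complex disc $|p-1|<1$ we have $|f|\le2^{\max S}\sum|c_s|$. Schwarz's lemma and (11) give, for $f\in W^0$ and large $N$,
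$$
\max_{1/2\le p\le1}|f(p)|\le2^{-3N}e^{N+o(N)}\|f\|_1\le e^{-N}\|f\|_1 .
$$

Let $W$ consist of the functions $w(p)=f(p)+\tilde f(1-p)$ with $f,\tilde f\in W^0$. Integrating over the two halves of $(0,1)$ shows that
$$
\|w\|_1\ge(1-e^{-N})(\|f\|_1+\|\tilde f\|_1).
$$
The representation is thus unique, and $\dim W=(4/\pi^2+o(1))N\ell$. By (11), the coefficients of $w$ have absolute sum at most $e^{N+o(N)}\|w\|_1$.

**Recovering the powers from tests.** Fix an $F$ test, and write $\psi^{(\tau)}$ for (4). Put
$$
\tau_*=M^2/2,\qquad L=\lceil N/\sqrt\ell\,\rceil,\qquad \tau_i=i\tau_*/L\quad(0\le i\le L).
$$
Let $\sum_jb_{ij}\tau^j$ be the Lagrange polynomial of degree $L$ that equals one at $\tau_i$ and zero at the other nodes. On $|\tau|=\tau_*$ its modulus is at most $(2e)^L\binom Li$. Cauchy's estimate gives $\sum_i|b_{ij}|\le C^L$.

Interpolation gives $\sum_ib_{ij}\tau_i^k=\mathbf 1\{j=k\}$ for $j,k\le L$. Each $f_k$ in (4) has unit $L^1$ norm. Hence, for $j\le Q$ and large $N$,
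$$
\Big\|f_j-j!\sum_ib_{ij}e^{\tau_i}\psi^{(\tau_i)}\Big\|_1\le Q!\,C^L\sum_{k>L}\frac{\tau_*^k}{k!}\le e^{-4N}. \tag{12}
$$
Here we used $Q!\,C^L=e^{o(N)}$ and $\log L!\sim N\sqrt\ell$. The coefficients in (12) have absolute sum $e^{o(N)}$, uniformly over the test. The same bounds apply to $X^j$, since $\mathrm E_0X^j\le1$.

Now let $s=2j/\nu\in S$. With $(2,\nu)$ degrees of freedom, $p=(1-X)^{\nu/2}$, so $p^s=(1-X)^j$. Expanding this power costs a factor of at most $2^Q=e^{o(N)}$. With $(\nu,2)$ degrees of freedom, $1-p=X^{\nu/2}$, so $(1-p)^s=X^j$.

Thus each of $p^s$ and $(1-p)^s$ is within $e^{-3N}$ in $L^1$ of a combination of members of $\mathcal T$ whose coefficients have absolute sum at most $e^{o(N)}$. Let $\mathcal T_N$ be the set of densities used. It has at most $2|S|(L+1)=e^{o(N)}$ members.

Substituting these combinations for the powers defines a linear map $T$ on $W$, with $\|Tw-w\|_1\le e^{-2N+o(N)}\|w\|_1$. So $T$ is injective, and $W_N=TW$ satisfies (6). This proves Proposition 2.

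## Appendix C: Details of Section 4

Constants here may depend on the test and on $\mu$. Write $G(x)=\psi(e^{-x})$.

**Behavior near $p=1$.** In cases (a) and (b), $xG'(x)$ is regularly varying at zero, with an index $\gamma\in[0,2/3]$.

In case (b), (2) is an even entire function of $u$ with positive second derivative at zero. Also $x=-\log\{1-J_{a,b}(u)\}$ has a zero of order $a$ there. Thus $xG'(x)\sim cx^{2/a}$, and $\gamma=2/a$. For a chi-squared test, use the square root of its statistic as $u$, with $a=d$.

In case (a), $G=\exp(\mu z-\mu^2/2)$, where $\Phi(z)=1-e^{-x}$. Then $xG'(x)\sim\mu G(x)\{2\log(1/x)\}^{-1/2}$. So $G$ and $xG'$ are slowly varying, and $\gamma=0$.

Put $a_I=G'(1/I)/I$. It tends to zero, equals $I^{-o(1)}$ in case (a), and is of order $I^{-\gamma}$ in case (b).

**A localized test function.** The Laguerre polynomials (Szegő, 1975, Chapter 5) satisfy
$$
\sum_kL_k^{(6)}(y)\,w^k=(1-w)^{-7}\exp\{-yw/(1-w)\}. \tag{13}
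$$
Apply Cauchy's formula on $|w|=e^{-1/k}$, where $|1-w|$ is comparable to $\rho=1/k+|\arg w|$. For $y\ge0$ this gives
$$
e^{-y/2}|L_k^{(6)}(y)|\le C\int_{1/k}^\infty\rho^{-7}e^{-cy/(k\rho^2)}\,d\rho\le Ck^6(1+ky)^{-3}.
$$
Define
$$
\kappa(x)=I^{-6}e^{-x}\sum_{i=0}^6(-1)^i\binom6iL^{(6)}_{(i+1)I}(2x),\qquad
\langle F\rangle=\int_0^\infty F(x)\kappa(x)e^{-x}\,dx .
$$
Then $|\kappa(x)|\le C(1+Ix)^{-3}$.

Integrating (13) shows that, for $\beta>-1$,
$$
\int_0^\infty y^\beta L_k^{(6)}(y)e^{-y}\,dy=\Gamma(1+\beta)\,[w^k](1-w)^{\beta-6}. \tag{14}
$$
For integers $0\le\beta\le5$, this is a polynomial in $k$ of degree at most five. For integers $6\le\beta\le I$, it vanishes when $k\ge I$. Since $\kappa$ is a sixth difference in $k$, we have $\langle P\rangle=0$ for every polynomial $P$ of degree at most $I$.

For $\beta=\gamma\in(0,1)$, (14) is asymptotic to a positive multiple of $k^{5-\gamma}$. Its derivative in $\beta$ at zero is $-k^5\{\log k+c_0+o(1)\}/120$, for a constant $c_0$. The sixth derivatives of $t^{5-\gamma}$ and $t^5\log t$ never vanish on $t>0$, so neither do their sixth differences. With $\zeta(v)=\int_1^vt^{\gamma-1}dt$, we conclude that
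$$
I\,\langle\zeta(Ix)\rangle\to c_\gamma\ne0\qquad(0\le\gamma<1).
$$

**Parts (a) and (b).** Regular variation gives
$$
\{G(v/I)-G(1/I)\}/a_I\to\zeta(v).
$$
Potter's bound (Bingham, Goldie, and Teugels, 1987, Theorem 1.5.6) provides $x_0>0$ such that
$$
(t/I)\,G'(t/I)\le2a_I\max(t^{\gamma-1/4},t^{\gamma+1/4})
$$
for $0<t\le x_0I$ and large $I$. The preceding quotient is therefore bounded in absolute value by $C(v^{-1/4}+v)$ for $v\le x_0I$. This is integrable against $(1+v)^{-3}$.

The range $x>x_0$ contributes $o(a_I/I)$ to both $\langle G-G(1/I)\rangle$ and $a_I\langle\zeta(Ix)\rangle$. Dominated convergence now gives
$$
\langle G\rangle=(c_\gamma+o(1))\,a_I/I .
$$

Let $P(-\log p)$ be any density of the form (1), and let $H$ be its Hellinger distance from $\psi$. With norms in $L^2(e^{-x}dx)$,
$$
|\langle G\rangle|=|\langle G-P\rangle|\le H\,\|\kappa(\sqrt G+\sqrt P)\|
\le H\big(2\|\kappa\sqrt G\|+H\sup|\kappa|\big)\le CH(I^{-1/2}+H).
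$$
Since $a_I\to0$, it follows that $H\ge c\,a_II^{-1/2}$. This proves (a) and (b).

**Part (c).** Here
$$
G(x)=e^{-\mu^2/2}\cosh\{\mu\Phi^{-1}(e^{-x}/2)\}.
$$
This is real analytic for $x>-\log2$, and is unbounded as $x$ decreases to $-\log2$.

Expand $G=\sum b_kL_k(2x)$ in the orthonormal basis of $L^2(2e^{-2x}dx)$ formed by the ordinary Laguerre polynomials. The classical bound $|L_k(2x)|\le e^x$ for $x\ge0$, together with orthogonality, gives $|b_k|\le4\varepsilon_{k-1}$. For complex $x$, the power series of $L_k$ gives $|L_k(2x)|\le\exp(2\sqrt{2k|x|})$.

Suppose $\varepsilon_I\le e^{-3\sqrt I}$ for all large $I$. Since $2\sqrt2<3$, the expansion would converge uniformly on $|x|\le1$. It would then be a bounded analytic continuation of $G$ past $-\log2$, which is impossible.

## Appendix D: Details of Section 5

**The upper bound.** We use the following theorem of Le Cam (1973) and Birgé (1983). Suppose $D\ge1$ and, for every $r>0$, each Hellinger ball of radius $r$ in a family $\mathcal F$ can be covered by $e^D$ balls in $\mathcal F$ of radius $r/2$. Then some estimator with values in $\mathcal F$ has $\mathrm EH^2\le CD/n$ throughout $\mathcal F$, where $C$ is universal.

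A volume argument verifies this condition, with $D=I\log1025$, for every mixture-closed family with $I\ge1$ parameters. Let $\mathcal B$ be the ball of radius $r$ about $f\in\mathcal F$, and put
$$
\Theta(w)=\int\frac{w^2}{|w|+f},\qquad 0/0=0 .
$$
This functional is even and convex. The set $\{\Theta\le4r^2\}$ is the unit ball of a norm on the span of $\mathcal F-f$. It contains $\mathcal B-f$, because $|g-f|+f\ge(\sqrt f+\sqrt g)^2/4$. Comparing volumes, $\mathcal B$ contains a $1/512$-net for this norm with at most $1025^I$ points.

For $g\in\mathcal B$, write $g^*=(15g+f)/16$. Convexity gives $H(g,g^*)\le r/4$. Let $\tilde g$ be a net point within $1/512$ of $g$. Since $g^*+\tilde g^*\ge(|g-\tilde g|+f)/8$,
$$
H^2(g^*,\tilde g^*)\le8\,\Theta(g-\tilde g)\le32r^2/512=r^2/16 .
$$
So the balls of radius $r/2$ about the points $\tilde g^*$ cover $\mathcal B$.

Apply this to $\mathcal R_N$ with $N=\lceil3\log n\rceil$. By Proposition 1, every $\psi\in\mathcal C$ has some $f\in\mathcal R_N$ with $H(\psi,f)\le n^{-2}$. By (7), sampling from $\psi$ in place of $f$ changes $\mathrm EH^2(\widehat\psi,f)$ by at most $2n^{-3/2}$. The triangle inequality completes the upper bound.

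**The lower bound.** Apply Proposition 2 with $N=\lfloor(\log n)/3\rfloor$. Let $\bar\psi$ be the average of the densities in $\mathcal T_N$. The subspace $\{w\in W_N:\int w=0\}$ has dimension $D$ of order $\log n\,\log\log n$. Give it the Euclidean norm
$$
\|w\|_*^2=\int w^2/\bar\psi\ \ge\ \|w\|_1^2 .
$$

Put $\rho^2=D/(4n)$. If $\|w\|_*\le\rho$, the coefficients in (6) sum to zero. Their absolute sum is at most $n^{-1/6+o(1)}$, which is below $1/|\mathcal T_N|$ for large $n$. Hence $\bar\psi+w\in\mathcal C$ and $\bar\psi+w\le2\bar\psi$.

The ball $\|w\|_*\le\rho$ contains $2^D$ points at mutual distances at least $\rho/2$. For any two of them,
$$
H^2(\bar\psi+w,\bar\psi+w')\ge\|w-w'\|_*^2/8\ge\rho^2/32 .
$$
The Kullback–Leibler divergence of a sample from $\bar\psi+w$, relative to one from $\bar\psi$, is at most $n\|w\|_*^2\le D/4$.

By Fano's inequality, any rule for identifying which of these $2^D$ densities was sampled has average error probability at least
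$$
1-\frac{D/4+\log2}{D\log2}\ge\frac12
$$
for large $n$. Apply this to the rule that selects the density nearest to $\widehat\psi$. The maximum risk of $\widehat\psi$ is then at least $\rho^2/256$, which is of order $\log n\,\log\log n/n$. This proves Theorem 3.
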